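# THE PRICE OF GROUP-BLIND REPAIR: TRADING GROUP ANNOTATIONS FOR VERIFIED LABELS IN LARGE-BUDGET LOGISTIC RETRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many extra labels must be verified when the evaluation groups are unknown? We answer this question for a regularized logistic head on $d$ bounded features under arbitrary label noise. The budget is large but is a vanishing fraction of the data, and the test features have a known distribution satisfying a regularity condition. The goal is to reproduce the fully verified classifier on every group. The benchmark is the best sequential policy that knows the groups and may retrain in any way. Suppose there are $k$ groups with known masses at least $\gamma$, and the policy may request $q$ group annotations at points of its choice. For disagreement in predicted labels, the worst-case budget overhead is
$$1+\min\Big\{d,\ \Big(\frac{d}{\gamma(d+q)}\Big)^{2/3}\Big\},$$
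up to factors polylogarithmic in $k$ alone. For squared error in predicted probabilities, the exponent is $1/2$. Without annotations, we determine the worst case over all dimensions exactly. For a group of mass 1%, it is a factor of 12 for disagreement and 5.5 for squared error. Ranking by error probability, in contrast, can have infinite overhead.

## 1 INTRODUCTION

A perfect error detector does not know which errors matter. Anonymous (2027) shows this with two blocks of mislabeled examples, either of which may form the worst group. A policy that cannot see the groups loses nearly 50 points of worst-group accuracy (WGA) against one that can. In that example, however, doubling the budget removes the loss. It therefore leaves open whether missing group information is cheap or ruinous.

Consider a hidden group holding 1% of the population. Its disagreement rate with the fully verified classifier can be 100 times the average, and disagreement falls as the inverse square root of the budget. Controlling the group through the average thus appears to need 10,000 times as many verified labels. We show that, in the large-budget limit, the true worst-case factor is 12. This is one endpoint of a broader question: *at what rate can group annotations be exchanged for verified labels?*

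We study logistic heads on fixed, bounded features, in the asymptotic setting of Section 2. Repair is measured by the expected distance to the fully verified head on the worst group. This distance decays with the budget $B$ as $B^{-\alpha}$, where $\alpha=1/2$ for disagreement and $\alpha=1$ for squared error. Within this setting we prove the following.

1. **The exact price of blindness.** A policy that knows nothing about the groups or the noise serves each group of mass $\gamma$ with overhead arbitrarily close to an explicit constant $\kappa_\alpha(\gamma)$, of order $\gamma^{-1/(1+\alpha)}$. In the worst case over instances and dimensions, no sequential policy and no retraining rule does better (Section 3).
2. **The exchange rate for group annotations.** With known group masses and $q$ chosen annotations, we determine the worst-case overhead as a function of $d$, $\gamma$ and $q$. The bounds match up to a factor polylogarithmic in the number of groups (Section 4).
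3. **The cost of two familiar alternatives.** Verifying the most probable errors can have infinite overhead at 100% precision. For squared error, designing for the worst conceivable group can have overhead $1/(4\gamma)$, the square of the optimal order (Section 5).

All proofs are in the appendices.

## 2 Setting and Benchmark

### 2.1 Budgeted Label Verification

The training pool consists of $N$ i.i.d. triples $(X_i,\tilde Y_i,Y_i)$, with bounded features $X_i\in\mathbb R^d$ and noisy and true labels in $\{0,1\}$. Write $Z=(X,\tilde Y)$ and $\eta(z)=\Pr(Y=1\mid Z=z)$. The function $\eta$ is arbitrary, so neither a noise model nor a correctly specified classifier is assumed. Fix $\lambda>0$ and define
$$\Theta(b)=\arg\min_\theta\ \frac1N\sum_{i=1}^N\log(1+e^{\theta^\top X_i})-b^\top\theta+\frac\lambda2\|\theta\|^2. \tag{1}$$
The *fully verified head* is $\theta^\circ=\Theta(b^\circ)$, where $b^\circ=N^{-1}\sum_iY_iX_i$. Let $\theta_\eta$ be its population counterpart, and let $H$ be the Hessian of the population objective at $\theta_\eta$.

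A policy sees all the $Z_i$ and verifies at most $B$ labels, possibly sequentially and at random. It may then output any score function $f:\mathbb R^d\to\mathbb R$. We identify $\theta$ with the score $x\mapsto\theta^\top x$.

Throughout, the instance is fixed, $B\to\infty$ and $B/N\to0$. Simply overwriting the verified labels moves the head by only $O(B/N)$, which is why we allow other forms of retraining.

### 2.2 Repair on Latent Groups

Test features $x$ have a known distribution with bounded support. A *grouping* is a family $h_g(x)=\Pr(G=g\mid x)$, $g=1,\dots,k$, with group masses $\mu_g>0$. As in the construction of Anonymous (2027), the grouping affects evaluation only. A *group query* names a point $x$ and returns an independent draw from $(h_g(x))_g$. A *blind* policy makes no group queries.

With $\sigma$ the logistic function, we consider two losses:
$$\Delta_g(f,f')=\begin{cases}\Pr\big(\mathbf 1\{f(x)>0\}\ne\mathbf 1\{f'(x)>0\}\mid G=g\big),&\alpha=1/2,\\[2pt] \mathbb E\big[(\sigma(f(x))-\sigma(f'(x)))^2\mid G=g\big],&\alpha=1.\end{cases} \tag{2}$$
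The first controls accuracy whatever the test labels are:
$$\mathrm{WGA}(f)\ge \mathrm{WGA}(\theta^\circ)-\max_g\Delta_g(f,\theta^\circ).$$

**Regularity.** We assume that the test distribution determines finite measures $\nu^\theta$, for $\theta$ near $\theta_\eta$, supported in a common ball, with two properties. Each $\nu_g^\theta=h_g\nu^\theta/\mu_g$ is weakly continuous at $\theta_\eta$. Moreover, writing $\nu_g=\nu_g^{\theta_\eta}$,
$$\Delta_g(\theta,\theta')=\int|x^\top(\theta-\theta')|^{2\alpha}\,d\nu_g(x)+o(\|\theta-\theta'\|^{2\alpha})\qquad\text{as }\theta,\theta'\to\theta_\eta. \tag{3}$$
For squared error this always holds, with $\nu^\theta$ the test distribution weighted by $\sigma'(\theta^\top x)^2$. For disagreement it holds, for example, if the non-intercept features have a continuous density in each group and $\theta_\eta$ has nonzero slope. Then $\nu^\theta$ is the test density on the decision boundary, divided by the norm of the slope.

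### 2.3 The Group-Aware Oracle

The risk of a policy $\pi$ on group $g$ is
$$\mathcal R_g(\pi)=\sup_{\eta_B\to\eta}\ \limsup_{B\to\infty}\ B^\alpha\,\mathbb E_{\eta_B}\Delta_g(f_\pi,\theta^\circ). \tag{4}$$
The supremum is over uniformly convergent sequences, with the law of $Z$ fixed. This is the usual local minimax device, which rules out policies that hard-code $\theta_\eta$.

The oracle risk is $\mathcal R^\star=\inf_\pi\max_g\mathcal R_g(\pi)$. The infimum includes policies tailored to the grouping, to $\eta$ and to the law of $Z$. When $\mathcal R^\star>0$, the *overhead* of $\pi$ is
$$\big(\max_g\mathcal R_g(\pi)/\mathcal R^\star\big)^{1/\alpha}.$$
It is the factor by which $\pi$ must enlarge its budget to match the oracle.

## 3 Minimizing Average Loss Attains the Exact Price of Blindness

Define the influence vector $W=\sqrt{\eta(Z)(1-\eta(Z))}\,H^{-1}X$. A *design* is a function $\xi\ge0$ with $\mathbb E\,\xi(Z)=1$, giving the relative rate at which examples are verified. For a measure $\omega$, put
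$$\|x\|_\xi^2=\mathbb E\frac{(x^\top W)^2}{\xi(Z)},\qquad F_\omega(\xi)=\int\|x\|_\xi^{2\alpha}\,d\omega(x), \tag{5}$$
with $0/0=0$. Write $F_g=F_{\nu_g}$, $F^\star=\inf_\xi\max_gF_g(\xi)$ and $c_\alpha=\mathbb E|\mathcal N(0,1)|^{2\alpha}$.

**Proposition 1 (The oracle solves a design problem).** *On every regular instance, $\mathcal R^\star=c_\alpha F^\star$.*

Our policies estimate $\eta$ from a small pilot sample, choose a design, and verify example $i$ with the corresponding probability $p_i$. They retrain on the labels $\hat\eta_i+I_i(Y_i-\hat\eta_i)/p_i$, where $I_i$ indicates verification. The blind policy chooses the design that minimizes the estimated population loss.

For $\gamma\in(0,1]$, let $\kappa_\alpha(\gamma)$ be the root $\kappa\ge1$ of
$$\kappa^\alpha(\kappa-1)=\frac{1-\gamma}{\gamma}\cdot\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}}. \tag{6}$$

**Theorem 1 (Exact price of blindness).** *Work in the setting of Section 2, and let $\varepsilon\in(0,1)$.*

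*(a) There is a blind policy, given neither $\eta$ nor any information about the grouping, such that on every regular instance and for every group,*
$$\mathcal R_g\le\big((1+\varepsilon)\kappa_\alpha(\mu_g)\big)^\alpha\,\mathcal R^\star .$$

*(b) Let $\gamma\le1/2$ and let $d$ be large enough in terms of $\gamma$ and $\varepsilon$. There is an instance with 20% symmetric label noise, and a finite family of regular groupings with masses $(\gamma,1-\gamma)$, such that every blind policy has overhead at least $\kappa_\alpha(\gamma)-\varepsilon$ on one of them.*

For squared error, $\kappa_1(\gamma)=(1+\gamma^{-1/2})/2$. For disagreement, $\kappa_{1/2}(\gamma)\sim\frac13(2/\gamma)^{2/3}$ as $\gamma\to0$, and $\kappa_{1/2}(0.01)=12$.

**Mechanism of protection.** A neglected group has a large loss, but it has an even larger *marginal* return on verification. The average-optimal design equalizes marginal returns across examples, which limits how far it can neglect anyone. Formally, the groups' overheads $t_g$ satisfy $\sum_g\mu_gt_g^{1+\alpha}\le\sum_g\mu_gt_g^\alpha$. Minimizing the average thus controls a higher moment, for every grouping at once.

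## 4 Group Annotations Buy Back the Verification Budget

Our main result describes the whole range between a blind policy and the oracle.

**Theorem 2 (Exchange rate).** *Work in the setting of Section 2. For integers $d\ge2$ and $q\ge0$, and for $0<\gamma\le1/2$, let*
$$\Phi=1+\min\Big\{d,\ \Big(\frac{d}{\gamma(d+q)}\Big)^{1/(1+\alpha)}\Big\}.$$
*There are absolute constants $c,C>0$ with the following properties.*

*(a) There is a policy, given the group masses but not $\eta$, that makes at most $q$ group queries and has overhead at most $C\log^5(2k)\,\Phi$. This holds on every regular $d$-dimensional instance with $k$ groups of mass at least $\gamma$.*

*(b) There is a $d$-dimensional instance with 20% symmetric label noise, and a finite family of regular groupings with masses $(\gamma,1-\gamma)$, such that every policy making at most $q$ group queries has overhead at least $c\,\Phi$ on one of them. The policy may interleave group queries and verifications adaptively.*

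**Three regimes.** Take the number of groups to be bounded. In the worst case, the first $d$ annotations save only a constant factor. Once the second term in the minimum is the smaller one, the overhead for disagreement falls as $q^{-2/3}$, so eight times as many annotations save a factor of four in the bound. At $q$ of order $d/\gamma$, the policy is within a constant factor of the oracle. None of this depends on the shape of the groups, which need not be learnable from any number of annotations that is bounded in terms of $d$ and $\gamma$.

**Mechanism of the exchange.** The policy estimates only how much a group would gain from further verification of each training example. In round $t$, it annotates $d2^t$ test points sampled by leverage. It then quadruples the verification rate wherever the estimated gain exceeds a threshold proportional to $2^{-t}$.

An example near the threshold may be missed with constant probability. Its gain then grows relative to the next threshold, and it becomes harder to miss again. This self-correction replaces a union bound, and it is the reason no logarithm of $d$, $q$ or $1/\gamma$ appears (Appendix C).

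## 5 Detection Scores and Worst-Case Designs Can Both Overpay

**Proposition 2 (Two costly rules).**

*(a) For either loss, there is a regular instance on which verifying examples in order of their true error probability has precision tending to 100% and infinite overhead, however the model is retrained.*

*(b) For squared error and $\gamma\le1/2$, consider the design that minimizes the largest $F_g$ over all possible groups of mass at least $\gamma$. There is an instance, with group masses $(\gamma,1-\gamma)$, on which every policy that allocates its budget by this design has overhead at least $1/(4\gamma)$.*

**Why precision is the wrong target.** The average-optimal rate contains the factor $\sqrt{\eta(1-\eta)}$, as in classical Neyman allocation. This factor vanishes when a label is certainly wrong, since verifying it reveals nothing. A precision-maximizing rule spends its budget on exactly those labels.

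**Why the worst conceivable group is the wrong target.** A worst-case design protects groups that may not exist, at the expense of those that do. It is optimal for its own absolute criterion, but it can be far from the oracle for the actual grouping.

## 6 Related Work

**Label verification and efficient sampling.** The closest work is Anonymous (2027), which poses group-blind verification and proves an equal-budget regret bound when verified labels are overwritten. It gives no positive guarantee and does not consider additional budget or group queries. Our retraining labels are the augmented inverse-probability estimates of Robins et al. (1994). Optimized sampling for a known target is developed by Hahn et al. (2011), Zrnic & Candès (2024) and Ma & Candès (2026). Armstrong (2022) proves efficiency bounds that hold for all sequential designs. Proposition 1 adapts these ideas to our losses. Our contribution concerns what happens when the target groups are hidden.

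**Allocation across known groups.** Rolf et al. (2021) show, under a separable power-law model with known groups, that minimizing population risk oversamples minorities. The exponent $1/(1+\alpha)$ already appears in their allocation. Bertsimas et al. (2012) bound the loss in minimum utility of an $\alpha$-fair allocation relative to the max-min allocation. With utilities $F_g^{-1/\alpha}$, the scalar inequality behind Theorem 1(a) is a weighted form of their bound, and we claim no novelty for it. What Theorem 1 adds is that one blind policy achieves this bound for all groupings, and that no policy improves on it. Rittler & Chaudhuri (2023), Zhang & Zhou (2025) and Aznag et al. (2026) study active learning with direct access to each group.

**Missing group information.** Hashimoto et al. (2018) and Krishnaswamy et al. (2021) protect unknown groups through the training objective, and Lokhande et al. (2022) train with partial group labels. These works do not price group annotations in units of class labels. Our proof of Theorem 2 uses the change of density of Lewis (1978) and the halving scheme of Blum et al. (2017). Leverage sampling along a geometrically decreasing scale appears in kernel approximation (Rudi et al., 2018).

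## 7 Discussion and Conclusion

For logistic heads at large budgets, missing group information has a finite price that is sublinear in $1/\gamma$. Group annotations reduce it at the rate given by Theorem 2.

**Scope.** The risk measures agreement with the fully verified head, and the maximum over groups is outside the expectation. If that head serves a group badly, reproducing it does not help the group. The statements about policies are asymptotic and give no bound on the budget at which they take effect. The design inequalities in Appendices B and C hold for every finite problem.

**Future directions.** Three questions remain open: (1) the correct dependence on the number of groups in Theorem 2; (2) budgets that are a constant fraction of the pool; and (3) end-to-end retraining, where the representation also depends on the labels.

## A From Policies to Designs

We first bound every policy from below by a design, and then implement any design rule as a policy. In this appendix, constants may depend on the instance.

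By strong convexity, $\lambda\|\theta^\circ-\theta_{\eta_B}\|$ is at most the norm of the fully verified empirical gradient at $\theta_{\eta_B}$. This gradient is an average of $N$ bounded, centered, independent vectors, so it is $O(N^{-1/2})$ in $L^4$. By (3) and $\Delta_g\le1$,
$$\Delta_g(\theta,\theta')\le C\|\theta-\theta'\|^{2\alpha}\quad\text{for all }\theta\text{ and all }\theta'\text{ near }\theta_\eta. \tag{7}$$
Since $\Delta_g^{1/(2\alpha)}$ is a pseudometric and $B/N\to0$, we may replace $\theta^\circ$ by $\theta_{\eta_B}$ in (4).

### A.1 A Lower Bound for All Sequential Policies

**Lemma 1.** *Let $C_1,\dots,C_J$ be disjoint sets on which $v=\eta(1-\eta)$ is bounded away from zero. Let $a_j=\mathbb E[W\mathbf 1_{C_j}]$ and $\tau>0$. There are priors on the label law, one for each $B$ and independent of the policy and the grouping, under which every policy satisfies*
$$\mathcal R_g\ge c_\alpha\limsup_{B\to\infty}\mathbb E\int\Big(\sum_j\frac{(x^\top a_j)^2}{s_j+\tau}\Big)^\alpha d\nu_g(x). \tag{8}$$
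*Here $Bs_j$ is the number of examples verified in $C_j$.*

*Proof.* Draw $u\sim\mathcal N(0,\tau^{-1}I_J)$. Set $\operatorname{logit}\eta_u=\operatorname{logit}\eta+u_j/\sqrt{Bv}$ on $C_j$, and $\eta_u=\eta$ elsewhere. Uniformly over bounded $u$, we have $\eta_u-\eta=u_j\sqrt{v/B}+O(1/B)$ on $C_j$. Hence
$$\theta(u):=\theta_{\eta_u}=\theta_\eta+B^{-1/2}\sum_ju_ja_j+O(1/B). \tag{9}$$

The $Z_i$, the group answers and the policy's choices contribute no factor depending on $u$ to the likelihood. The posterior density is therefore proportional to $\exp(-\sum_jU_j(u_j))$, where
$$U_j''=\tau+\frac1B\sum_{i\text{ verified in }C_j}\frac{\eta_u(Z_i)(1-\eta_u(Z_i))}{v(Z_i)}.$$
Thus $U_j''\ge\tau$ everywhere, and $U_j''=\tau+s_j+o(1)$ uniformly over bounded sets and over transcripts.

Let $\hat u$ be the posterior mode. Integration by parts gives $\mathbb E[U_j'(u_j)(u_j-\hat u_j)\mid\text{data}]=1$, so $\mathbb E\|u-\hat u\|^2\le J/\tau$. In particular, $\hat u$ is tight. Fix $K$. On the event $\|\hat u\|\le K$, dominated convergence shows that the posterior density of $y=u-\hat u$ is $(1+o(1))\varphi(y)$, uniformly for $\|y\|\le K$. Here $\varphi$ is the centered Gaussian density with independent coordinates of variances $1/(s_j+\tau)$.

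For any output $f$, the triangle inequality gives
$$\tfrac12\big[\Delta_g(f,\theta(\hat u+y))+\Delta_g(f,\theta(\hat u-y))\big]\ge2^{-2\alpha}\Delta_g(\theta(\hat u+y),\theta(\hat u-y)).$$
Integrate against the symmetric density $\varphi$ and apply (3) and (9). On $\|\hat u\|\le K$,
$$B^\alpha\,\mathbb E\big[\Delta_g(f,\theta(u))\mathbf 1\{\|u\|\le2K\}\mid\text{data}\big]\ge\int_{\|y\|\le K}\varphi(y)\int\Big|\sum_jy_jx^\top a_j\Big|^{2\alpha}d\nu_g\,dy-o(1).$$
By (4), the expectation of the left side has limit superior at most $\mathcal R_g$. Let $K\to\infty$. The truncation errors vanish uniformly, because $\hat u$ is tight and $\tau\le s_j+\tau\le1+\tau$. This gives (8). □

**Proof that $\mathcal R^\star\ge c_\alpha F^\star$.** Fix a policy and $\delta>0$. Let $C_0=\{\|W\|\le\delta\}$. Partition its complement, up to null sets, into finitely many cells $C_1,\dots,C_J$ of positive probability on each of which $W$ has diameter at most $\delta$. On these cells $v$ is bounded away from zero. Apply Lemma 1 with $\tau=\delta/(J+1)$, and pass to a subsequence on which $\mathbb Es_j\to\bar s_j$.

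The integrand of (8) is log-convex in $(s_j)$, because sums and positive powers of log-convex functions are log-convex. By Jensen's inequality, (8) holds with $\bar s_j$ in place of $s_j$, for all $g$ simultaneously.

Put $\xi=\delta+(\bar s_j+\tau)/\Pr(C_j)$ on $C_j$ and $\xi=\delta$ on $C_0$. Then $\mathbb E\xi\le1+2\delta$. Replacing $W$ by its mean on each $C_j$, and by zero on $C_0$, changes it by at most $\delta$. Therefore
$$\|x\|_\xi\le\Big(\sum_j\frac{(x^\top a_j)^2}{\bar s_j+\tau}\Big)^{1/2}+\sqrt\delta\,\|x\|.$$
Minkowski's inequality gives $F_g(\xi)^{1/(2\alpha)}\le(\mathcal R_g/c_\alpha)^{1/(2\alpha)}+O(\sqrt\delta)$ for every $g$. Normalize $\xi$ and let $\delta\to0$. □

### A.2 Implementing a Design Rule

A *finite problem* consists of vectors $w_z\in\mathbb R^d$, indexed by a finite set $\mathcal Z$, and a finite measure $\nu$ of bounded support. Put $\nu_g=h_g\nu/\mu_g$, and write $\langle\cdot\rangle=|\mathcal Z|^{-1}\sum_z$. Designs, $F_\omega$ and $F^\star$ are defined as in (5), with $w$ in place of $W$ and $\langle\cdot\rangle$ in place of $\mathbb E$. A *design rule* maps a finite problem to a random design, possibly using group queries.

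**Lemma 2.** *Suppose a design rule satisfies $\mathbb EF_g(\xi)\le K_g^\alpha F^\star$ on every finite problem. For each $\varepsilon\in(0,1)$ there is a policy, using the same group information and no knowledge of $\eta$, with $\mathcal R_g\le c_\alpha(K_g/(1-\varepsilon))^\alpha F^\star$.*

*Proof.* Fix a sequence $\eta_B\to\eta$.

*The pilot.* Verify the first $B_0=\lceil B^{2/3}\rceil$ examples. Let $\hat\eta$ average their true labels over cubes of side $B_0^{-1/(2d)}$, separately for each noisy label, with value zero on empty cells. Partitioning estimates converge in mean square for every distribution when the cell diameters vanish and each ball meets $o(B_0)$ cells (Györfi et al., 2002, Theorem 4.2). Coupling the labels shows that replacing $\eta$ by $\eta_B$ changes $\hat\eta(Z)$ by at most $\|\eta_B-\eta\|_\infty$ in mean. With $\hat\eta_i=\hat\eta(Z_i)$, we obtain
$$\frac1N\sum_{i>B_0}|\hat\eta_i-\eta(Z_i)|\to0\quad\text{in probability}. \tag{10}$$
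Let $\bar\theta=\Theta(B_0^{-1}\sum_{i\le B_0}Y_iX_i)$, and let $\hat H\succeq\lambda I$ be the Hessian of (1) at $\bar\theta$. These converge in probability to $\theta_\eta$ and $H$.

*The policy.* Run the rule on the measure $\nu^{\bar\theta}$ and the vectors $w_i=\sqrt{\hat\eta_i(1-\hat\eta_i)}\,\hat H^{-1}X_i$, $i>B_0$. If $\nu^{\bar\theta}$ is undefined, use the uniform design. From the output $\xi$, form $\xi'=(1-\varepsilon)\xi+\varepsilon$. Verify each $i>B_0$ independently with probability
$$p_i=\min\{1,(B-2B_0)\xi_i'/N\}.$$
Put $\hat Y_i=\hat\eta_i+I_i(Y_i-\hat\eta_i)/p_i$ for $i>B_0$, and $\hat Y_i=Y_i$ on the pilot. Output $\hat\theta=\Theta(\hat b)$, where $\hat b=N^{-1}\sum_i\hat Y_iX_i$.

If the selection would exceed the budget, output anything instead. By Bernstein's inequality this has probability at most $e^{-B_0^2/(3B)}=o(1/B)$, so it does not affect (4).

*The error.* Let
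$$S=\sqrt B(\hat b-b^\circ)=\frac{\sqrt B}N\sum_{i>B_0}\Big(\frac{I_i}{p_i}-1\Big)(Y_i-\hat\eta_i)X_i.$$
Condition on all the $Z_i$, the pilot and the design. The summands are then independent, centered and $O(B^{-1/2})$. The conditional mean of $(Y_i-\hat\eta_i)^2$ differs from $\hat\eta_i(1-\hat\eta_i)$ by at most $|\eta_B(Z_i)-\hat\eta_i|$. Also $1/p_i-1\le N/((B-2B_0)\xi_i')$. Using (10) and $\xi'\ge\varepsilon$, the conditional variance satisfies
$$\operatorname{Var}(x^\top H^{-1}S)\le\big\langle(x^\top w)^2/\xi'\big\rangle+o_P(1),$$
uniformly over bounded $x$. It is also uniformly bounded, so $S$ is bounded in $L^4$.

Apply the mean value theorem to the gradient of (1), whose Hessian is everywhere at least $\lambda I$. It shows that $\sqrt B(\hat\theta-\theta_{\eta_B})=H^{-1}S+o_P(1)$, and that the left side is bounded in $L^4$. Now (3), (7) and the Lindeberg central limit theorem give
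$$B^\alpha\,\mathbb E\Delta_g(\hat\theta,\theta_{\eta_B})\le c_\alpha\,\mathbb E\int\big\langle(x^\top w)^2/\xi'\big\rangle^\alpha d\nu_g+o(1).$$

*The comparison.* The integrands have the form $(x^\top Vx)^\alpha$ with $V$ uniformly bounded. They form a relatively compact family of continuous functions on the common ball. Restrict to the event, of probability tending to one, that $\bar\theta$ lies in a small fixed neighborhood of $\theta_\eta$. Weak continuity then lets us replace $\nu_g$ by $\nu_g^{\bar\theta}$ at cost $o(1)$.

By the hypothesis on the rule, the right side is now at most $c_\alpha(K_g/(1-\varepsilon))^\alpha\,\mathbb E\hat F^\star+o(1)$. Here $\hat F^\star$ is the optimum of the finite problem, and the expectation is over this event, on which $\hat F^\star$ is bounded.

Take any population design $\zeta$ bounded away from zero, and normalize $(\zeta(Z_i))_{i>B_0}$. By (10) and the law of large numbers, its finite-problem losses converge in probability to $F_g(\zeta)$. Such designs approach $F^\star$, as one sees by mixing with the uniform design. Hence $\limsup\mathbb E\hat F^\star\le F^\star$. □

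Apply Lemma 2 to the rule that knows the grouping and returns a minimax design. This gives $\mathcal R^\star\le c_\alpha F^\star$ and completes the proof of Proposition 1. It also reduces Theorems 1(a) and 2(a) to statements about finite problems.

## B Marginal Values and Blind Designs

Fix a finite problem. Give rate zero to each $z$ for which $x^\top w_z=0$ for $\nu$-almost every $x$, and omit it from all sums. If no index remains, all losses vanish. Otherwise, in the formulas below, project $x$ onto the span of the remaining $w_z$, and ignore points whose projection is zero.

For a positive function $\xi$, not necessarily normalized, and a measure $\omega$ with bounded density with respect to $\nu$, define
$$A_\omega(\xi)=\int\|x\|_\xi^{2\alpha-2}xx^\top d\omega,\qquad M_\omega(\xi,z)=\frac{w_z^\top A_\omega(\xi)w_z}{\xi(z)^2}.$$
We call $M_\omega$ the *marginal value*. The derivative of $F_\omega$ at $\xi$ in direction $\zeta$ is $-\alpha\langle M_\omega(\xi)\zeta\rangle$. Moreover, $\langle M_\omega(\xi)\xi\rangle=F_\omega(\xi)$, and $M_\omega$ is linear in $\omega$.

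**Lemma 3.** *For all positive $\xi$ and $\zeta$,*
$$F_\omega(\xi)^{1+\alpha}\le F_\omega(\zeta)\,\langle M_\omega(\xi)\zeta\rangle^\alpha .$$

*Proof.* Cauchy–Schwarz gives $\|x\|_\xi^4\le\|x\|_\zeta^2\,\langle(x^\top w)^2\zeta/\xi^2\rangle$. Hence
$$\langle M_\omega(\xi)\zeta\rangle\ge\int\|x\|_\xi^{2\alpha+2}\|x\|_\zeta^{-2}\,d\omega.$$
Now apply Hölder's inequality to
$$\|x\|_\xi^{2\alpha}=\big(\|x\|_\xi^{2\alpha+2}\|x\|_\zeta^{-2}\big)^{\alpha/(1+\alpha)}\big(\|x\|_\zeta^{2\alpha}\big)^{1/(1+\alpha)}.\qquad\square$$

The loss $F_\nu=\sum_g\mu_gF_g$ tends to infinity at the boundary of the simplex of designs. It therefore has a positive minimizer $\xi_0$. Write $R=F_\nu(\xi_0)$. The Lagrange condition says that $M_\nu(\xi_0,\cdot)$ is constant, so
$$M_\nu(\xi_0,z)=R\ \text{ for all }z,\qquad R\le F^\star. \tag{11}$$

**Proof of Theorem 1(a).** The rule returns $\xi_0$. Let $\zeta$ attain $F^\star$. It is positive, since $\max_gF_g\ge F_\nu$. Define $t_g$ by $F_g(\xi_0)=t_g^\alpha F^\star$.

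Lemma 3 gives $\langle M_{\nu_g}(\xi_0)\zeta\rangle\ge t_g^{1+\alpha}F^\star$. Sum with weights $\mu_g$ and use (11):
$$F^\star\sum_g\mu_gt_g^{1+\alpha}\le\langle M_\nu(\xi_0)\zeta\rangle=R=F^\star\sum_g\mu_gt_g^\alpha.$$
The maximum of $t^\alpha(1-t)$ over $t\ge0$ is $\alpha^\alpha/(1+\alpha)^{1+\alpha}$, attained at $t_0=\alpha/(1+\alpha)$. Thus
$$\mu_gt_g^\alpha(t_g-1)\le\sum_{g'\ne g}\mu_{g'}t_{g'}^\alpha(1-t_{g'})\le(1-\mu_g)\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}}.$$
Hence $t_g\le\kappa_\alpha(\mu_g)$. Lemma 2 and Proposition 1 finish the proof. □

The next lemma is a form of Lewis's change of density.

**Lemma 4.** *There is a design $\xi$, independent of the grouping, with $F_g(\xi)\le d^\alpha F^\star$ for every $g$.*

*Proof.* Let $V(\xi)=\langle ww^\top/\xi\rangle$, viewed on the span of the $w_z$, which has dimension $d'\le d$. Minimize $\log\det V(\xi)$ over designs. We have $V(\xi)\succeq V(1)/|\mathcal Z|$, and the trace of $V(\xi)$ diverges at the boundary, so a positive minimizer exists.

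The Lagrange condition gives $w_z^\top V(\xi)^{-1}w_z=d'\xi(z)^2$. Hence $|x^\top w_z|\le\sqrt d\,\xi(z)\|x\|_\xi$. For every design $\zeta$,
$$\|x\|_\xi^2\le\sqrt d\,\|x\|_\xi\,\langle|x^\top w|\rangle\le\sqrt d\,\|x\|_\xi\|x\|_\zeta.$$
So $\|x\|_\xi^2\le d\,\|x\|_\zeta^2$. Raise this to the power $\alpha$ and integrate. □

## C The Annotation Algorithm

Constants in this appendix are absolute. For a random variable $Y$, we write $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

### C.1 One Hidden Measure

**Lemma 5.** *Let $\omega=h\nu$ with $0\le h\le1$ unknown, and suppose a query at $x$ returns an independent $\mathrm{Bernoulli}(h(x))$ variable. Let $F_\omega^\star$ be the infimum of $F_\omega$ over designs. With at most $q$ queries one can find a design $\xi$ satisfying*
$$\mathbb EF_\omega(\xi)\le C\Big[F_\omega^\star+\Big(\frac{dR}{d+q}\Big)^{\alpha/(1+\alpha)}(F_\omega^\star)^{1/(1+\alpha)}\Big].$$

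**The algorithm.** Let $T$ be the largest integer with $d(2^T-1)\le q$, and put $R_t=2^{-t}R$. Then $R_T\le2dR/(d+q)$. Start from $\xi_0$. For $t=0,\dots,T-1$:

1. Let $A=A_\nu(\xi_t)$, with pseudoinverse $A^+$ and rank $d'\le d$. Draw $d2^t$ independent points $x_i$ from the probability measure $\frac1{d'}\|x\|_{\xi_t}^{2\alpha-2}(x^\top A^+x)\,\nu(dx)$. Query them, obtaining answers $I_i$.
2. For every $z$, compute
$$\hat M_t(z)=\sum_i\frac{d'}{d2^t}\cdot\frac{I_i\,(x_i^\top w_z)^2}{(x_i^\top A^+x_i)\,\xi_t(z)^2}. \tag{12}$$
3. *Raise* $z$, setting $\xi_{t+1}(z)=4\xi_t(z)$, if $M_\nu(\xi_t,z)>R$ or $\hat M_t(z)>R_t$. Otherwise set $\xi_{t+1}(z)=\xi_t(z)$.

Output $\xi_T/K_T$, where $K_t=\langle\xi_t\rangle$.

*Proof of Lemma 5.* The proof has four steps.

*Step 1: the estimates have small summands.* Suppose $\xi\le\xi'\le4\xi$. Then $\|x\|_\xi^2/4\le\|x\|_{\xi'}^2\le\|x\|_\xi^2$. Since $0\le1-\alpha\le1/2$,
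$$A_\omega(\xi)\preceq A_\omega(\xi')\preceq2A_\omega(\xi), \tag{13}$$
and the same holds for $\nu$. In one round, therefore, the marginal value at $z$ is multiplied by at most $2$ if $z$ is not raised, and by at most $1/8$ if it is. The first raising condition and induction give $M_\nu(\xi_t,z)\le2R$ for all $t$ and $z$.

Given the past, $\hat M_t(z)$ has mean $M_\omega(\xi_t,z)$. The points $x_i$ lie in the range of $A$ almost surely, so $(x_i^\top w_z)^2\le(x_i^\top A^+x_i)(w_z^\top Aw_z)$. Each summand of (12) therefore lies between $0$ and $2^{-t}M_\nu(\xi_t,z)\le2R_t$.

*Step 2: the hidden marginal value tracks the threshold.* Fix $z$ and write $M_t=M_\omega(\xi_t,z)$. The conditional variance of $\hat M_t(z)$ is at most $2R_tM_t$. If $M_t\ge2R_t$, Chebyshev's inequality bounds the conditional probability that $z$ is not raised by $8R_t/M_t$. In all cases, $M_t$ times this probability is at most $8R_t$. Hence
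$$\mathbb EM_{t+1}\le\tfrac18\,\mathbb EM_t+16R_t.$$
Since $M_0\le R_0$ and $43/8+16\le43/2$, induction gives $\mathbb EM_t\le43R_t$.

Apply Lemma 3 with a fixed positive design $\zeta$, take expectations, and optimize over $\zeta$:
$$\mathbb E\,F_\omega(\xi_t)^{(1+\alpha)/\alpha}\le43R_t\,(F_\omega^\star)^{1/\alpha}.$$
Put $y_t=(F_\omega^\star/R_t)^{1/(1+\alpha)}$. Since $(1+\alpha)/\alpha\ge2$, we obtain
$$\|F_\omega(\xi_t)\|_2\le7R_ty_t\qquad(0\le t\le T). \tag{14}$$

*Step 3: the added budget is small.* In round $t$, raises under the first condition cost $P_t=3\langle\xi_t\mathbf 1\{M_\nu(\xi_t)>R\}\rangle$. By (13), along the segment from $\xi_t$ to $\xi_{t+1}$ every marginal value stays at least $1/16$ of its initial value. So
$$F_\nu(\xi_t)-F_\nu(\xi_{t+1})\ge\frac{\alpha R}{16}P_t.$$
The left sides sum to at most $R$. Hence $\sum_tP_t\le32$.

Raises under the second condition cost at most $3D_t$, where $D_t=\langle\xi_t\hat M_t\rangle/R_t$. Given the past, $D_t$ is a sum of independent terms in $[0,2K_t]$, with total mean $F_\omega(\xi_t)/R_t$. By (14), Cauchy–Schwarz and $K_t\le K_T$,
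$$\mathbb ED_t^2\le49y_t^2+14y_t\|K_T\|_2.$$
The $y_t$ form a geometric sequence with ratio at least $\sqrt2$. Consequently,
$$\|K_T\|_2\le33+3\sum_{t<T}\|D_t\|_2\le33+Cy_T+C\sqrt{y_T\|K_T\|_2}.$$
As $K_T\le4^T$ is bounded, this yields $\|K_T\|_2\le C(1+y_T)$.

*Step 4: normalization.* By homogeneity and Cauchy–Schwarz,
$$\mathbb EF_\omega(\xi_T/K_T)=\mathbb E[K_T^\alpha F_\omega(\xi_T)]\le\|K_T\|_2^\alpha\,\|F_\omega(\xi_T)\|_2\le C(R_Ty_T+R_Ty_T^{1+\alpha}).$$
The last term is $F_\omega^\star$. The bound on $R_T$ finishes the proof. □

### C.2 Many Groups: Proof of Theorem 2(a)

Put $\rho=(d/(\gamma(d+q)))^{1/(1+\alpha)}$ and $L=\lfloor\log_2k\rfloor+1$. By Lemma 2 and Proposition 1, it suffices to give a design rule with $\mathbb EF_g\le(CL^5\Phi)^\alpha F^\star$ for every $g$.

If $\rho\ge d$, use Lemma 4. If $\rho<d$ and $q<2Ld$, use $\xi_0$. This suffices because (6) gives $\kappa_\alpha(\gamma)\le1+\gamma^{-1/(1+\alpha)}\le1+3L\rho$.

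In the remaining case, put $q'=\lfloor q/(2L)\rfloor\ge(d+q)/(8L)$ and $\Gamma=L(1+\rho^\alpha)F^\star$. Maintain a set $\mathcal S$ of active groups, initially all of them. Each of $L$ stages has three steps.

*Serve.* Apply Lemma 5, with $q'$ queries, to $\omega=\gamma\sum_{g\in\mathcal S}\nu_g$. Its density is $\sum_{g\in\mathcal S}\gamma h_g/\mu_g\le1$. A query is simulated by accepting a group answer $g\in\mathcal S$ with probability $\gamma/\mu_g$. Average the resulting design with $\xi_0$, and call the average $\xi$. Then $F_\nu(\xi)\le2F^\star$. Since $F_\omega^\star\le\gamma|\mathcal S|F^\star$ and $R\le F^\star$, conditionally on the earlier stages,
$$\mathbb E\,\frac1{|\mathcal S|}\sum_{g\in\mathcal S}F_g(\xi)\le CF^\star\Big[1+\Big(\frac d{\gamma q'}\Big)^{\alpha/(1+\alpha)}\Big]\le C\Gamma.$$

*Test.* Query $q'$ fresh points drawn from $\|x\|_\xi^{2\alpha}\nu(dx)/F_\nu(\xi)$. Let $\hat F_g$ be $F_\nu(\xi)/(\mu_gq')$ times the number of answers equal to $g$. This estimate is unbiased for $F_g(\xi)$. Because $\rho<d$, its summands are at most
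$$\frac{2F^\star}{\gamma q'}\le\frac{16L\rho^{1+\alpha}F^\star}{d}\le16\Gamma.$$
Chebyshev's inequality gives
$$\mathbb E\big[(F_g(\xi)-2\hat F_g)_+\mid\xi\big]\le F_g(\xi)\Pr\big(\hat F_g<F_g(\xi)/2\mid\xi\big)\le64\Gamma.$$

*Retire.* Remove the $\lceil|\mathcal S|/2\rceil$ groups with the smallest estimates. Each removed group has an estimate at most twice the average estimate over $\mathcal S$. Combining the last three displays, for every fixed $g$,
$$\mathbb E\big[F_g(\xi)\,\mathbf 1\{g\text{ is removed in this stage}\}\big]\le C\Gamma.$$

After $L$ stages every group has been removed, and at most $2Lq'\le q$ queries have been used. Output the average $\bar\xi$ of the $L$ stage designs. It dominates $1/L$ times each of them. Therefore
$$\mathbb EF_g(\bar\xi)\le L^\alpha\cdot L\cdot C\Gamma=CL^{2+\alpha}(1+\rho^\alpha)F^\star.$$
Since $(2+\alpha)/\alpha\le5$, this is the required bound. □

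## D The Hidden-Cluster Construction

### D.1 A Common Training and Test Distribution

Take $n\le d-1$ and orthonormal vectors $e_0,\dots,e_n$. The training feature is uniform on these vectors. At $e_j$ with $j\ge1$, the true label is a fair coin. At $e_0$ it is $1$. Each label is flipped independently with probability $0.2$.

Then $\theta_\eta=\beta e_0$ for some $\beta>0$, and $H$ is diagonal. The influence vector is $0$ at $e_0$. At $e_j$ it is $we_j$, for a constant $w>0$ common to all $j\ge1$.

The test distribution gives mass $p$ to each of $n$ *clusters*, where $np\le1$. Cluster $j$ is the uniform law on $\{e_j+ue_0:|u|\le1\}$. The remaining mass is at $e_0$. Our groupings are constant on each cluster.

These instances are regular. For disagreement, the loss within cluster $j$ is $\frac12|\theta_j/\theta_0-\theta_j'/\theta_0'|$ near $\theta_\eta$, and there is no loss at $e_0$. So we may take $\nu^\theta$ to have mass $p/(2\theta_0)$ at each point $e_j-(\theta_j/\theta_0)e_0$.

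For either loss there is a constant $\Lambda>0$ with the following two properties. A design that spends a share $s_j$ uniformly on $\{X=e_j\}$ has
$$c_\alpha F_g=\Lambda\sum_j\Pr(\text{cluster }j\mid g)\,s_j^{-\alpha}. \tag{15}$$
By Lemma 1 with $C_j=\{X=e_j\}$, every policy satisfies, for each $\tau>0$,
$$\mathcal R_g\ge\Lambda\limsup_{B\to\infty}\mathbb E\sum_j\Pr(\text{cluster }j\mid g)\,(s_j+\tau)^{-\alpha}. \tag{16}$$

### D.2 Proof of Theorem 1(b)

Let $p=\gamma/r$. Group 1 consists of an arbitrary set of $r$ clusters, and group 2 is everything else. For a blind policy, the law of $(s_j)$ does not depend on this set. Average (16) over all such sets, apply Jensen's inequality, and let $\tau\to0$. Some grouping then has $\mathcal R_1\ge\Lambda n^\alpha$.

Write $\kappa=\kappa_\alpha(\gamma)$, $t_0=\alpha/(1+\alpha)$ and $a=r/n$. Let $n\to\infty$ with $a\to a_*=(1-t_0)/(\kappa-t_0)$. Equation (6) is equivalent to
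$$\frac{\gamma(1-a_*)}{(1-\gamma)a_*}=\Big(\frac{t_0}\kappa\Big)^\alpha. \tag{17}$$
The right side is below one, so $np=\gamma/a<1$ for large $n$.

The oracle gives share $\kappa/n$ to each cluster of group 1 and share $t/n$ to each other cluster, where $t=(1-a\kappa)/(1-a)\to t_0$. By (15), the two group values are
$$\Lambda(n/\kappa)^\alpha\qquad\text{and}\qquad\Lambda\,\frac{\gamma(1-a)}{(1-\gamma)a}\,(n/t)^\alpha.$$
Their ratio tends to one by (17). Hence $\mathcal R^\star\le(1+o(1))\Lambda(n/\kappa)^\alpha$, and the overhead is at least $\kappa-o(1)$. □

### D.3 Proof of Theorem 2(b)

Put $\psi=d/(256(d+q))$. If $\psi<\gamma$, then $\Phi$ is bounded by an absolute constant, and the claim holds because every overhead is at least one. Otherwise let
$$m=\big\lfloor\min\{d-1,(\psi/\gamma)^{1/(1+\alpha)}\}\big\rfloor,\qquad r=\lfloor(d-1)/m\rfloor,\qquad n=rm.$$
Then $m\ge c\,\Phi$ and $n\ge d/4$. Take $p=\gamma/(r\psi)$, so that $np=m\gamma/\psi\le m^{-\alpha}\le1$.

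Split the clusters into $r$ blocks of $m$. In each block $b$, choose a hidden cluster $J_b$ uniformly and independently. Set $h_1=\psi$ on hidden clusters and $h_1=0$ elsewhere, and put $h_2=1-h_1$. Group 1 has mass $\gamma$.

**The oracle.** Spread half of the budget evenly over the hidden clusters and half evenly over all clusters. By (15), group 1 has value at most $\Lambda(2r)^\alpha$. Group 2 has value at most $2m^{-\alpha}\Lambda(2n)^\alpha$. Thus $\mathcal R^\star\le2\Lambda(2r)^\alpha$.

**Any policy.** Fix $B$ and $\tau$, and draw the label law from the prior of Lemma 1. Choose a block $b$ uniformly, independently of everything else. Let $P_0$ describe the run in which every group query in block $b$ is answered "2". A partial transcript with no answer "1" in block $b$ is no more likely given $J_b=j$ than it is under $P_0$.

Each of the following events has probability at most $1/8$.

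1. *Block $b$ receives more than $8q/r$ group queries.* This is Markov's inequality.
2. *Block $b$ receives a verification share above $8/r$.* This is also Markov's inequality.
3. *One of the first $\lfloor8q/r\rfloor$ group queries in block $b$ is answered "1".* The first such answer occurs at the $i$-th query in the block with probability at most
$$\frac\psi m\sum_jP_0(\text{the }i\text{-th query in the block is in cluster }j)\le\frac\psi m.$$
Summing over $i$ gives at most $8q\psi/n\le1/8$.
4. *Block $b$ yields no answer "1" and has share at most $8/r$, yet $s_{J_b}>64/n$.* When the block's share is at most $8/r$, at most $m/8$ of its clusters have a share above $64/n$. Compare with $P_0$ and average over $J_b$.

Outside these events, $s_{J_b}\le64/n$. Group 1 is uniform over the hidden clusters. Averaging (16) over the groupings and letting $\tau\to0$ therefore gives a grouping with $\mathcal R_1\ge\frac12\Lambda(n/64)^\alpha$. On it, the overhead is at least
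$$4^{-1/\alpha}\,\frac{n}{128r}\ge\frac m{2048}.\qquad\square$$

### D.4 Proof of Proposition 2

(a) Use the instance of Appendix D.1. Examples with $X=e_0$ and $\tilde Y=0$ are certainly mislabeled, and no others are. With probability tending to one, there are more than $B$ of them. The rule then verifies only these examples, so its precision is 100% and $s_j=0$ for all $j\ge1$. Letting $\tau\to0$ in (16) gives infinite risk for every group that meets a cluster. The oracle risk is finite and positive.

(b) Keep the training distribution with $n=2$. Let the test feature be $e_1$ with probability $\gamma$ and $\sqrt\gamma\,e_2$ otherwise. Under shares $(s_1,s_2)$, the calculation behind (15) and (16) gives these two points the values $\Lambda/s_1$ and $\Lambda\gamma/s_2$.

Either point can form a whole group of mass at least $\gamma$. The worst-case design therefore equalizes the two values, at $\Lambda(1+\gamma)$. By Lemma 1, any policy with these limiting shares has risk at least $\Lambda(1+\gamma)$ on every group.

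Now let the actual groups be independent of the features. Equal shares give each group the value $2\Lambda\gamma+2\Lambda\gamma(1-\gamma)\le4\Lambda\gamma$. The overhead is thus at least $1/(4\gamma)$. □
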